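# Gaussian and non-Gaussian limits for the quadratic deviation of polynomial density estimates on convex bodies

Claude

*Autonomous unpublished manuscript*

**Summary.** — A density on a convex body $D\subset\mathbb R^p$ is estimated from $N$ observations by projection on the $n$-dimensional space of polynomials of degree at most $k$. We find the necessary and sufficient growth condition on $n$ under which the quadratic deviation is approximated in law by its Gaussian counterpart for every square integrable density. The same condition is necessary and sufficient for the central limit theorem to hold for every density with finite limit variance. It is $n=O(N^{2/3})$ if $D$ has a vertex, it is $n=O(N^{2p/(2p+1)})$ if $\partial D$ is $C^2$, and it always lies between these two. On an interval, for densities with a pole of order $\gamma\in(0,1/2)$ at one endpoint and bounded elsewhere, we find the limit laws at all growth rates of $n$. They include stable laws and a law of Rosenblatt type, although the observations are independent.

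## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent random vectors in a convex body $D\subset\mathbb R^p$, with common density $f\in L^2(D)$. Let $\phi_1,\ldots,\phi_n$ be an orthonormal basis, for Lebesgue measure on $D$, of the polynomials of degree at most $k$. Thus $n=\binom{k+p}{p}$. Write

$$K(x,y)=K_k(x,y)=\sum_{j=1}^n\phi_j(x)\phi_j(y),\qquad K(x)=K(x,x).$$

The projection of $f$, Cencov's estimate [2] and its quadratic deviation are

$$f_n=\int K(\cdot,y)f(y)\,dy,\qquad \hat f_{n,N}=\frac1N\sum_{i=1}^NK(\cdot,X_i),\qquad T=N\|\hat f_{n,N}-f_n\|^2 .$$

Throughout, $k=k(N)\to\infty$. Since $N\|\hat f_{n,N}-f\|^2-T$ is not random, limit laws for $T$ are also limit laws for the integrated squared error.

León [8] studied $T$, for general orthonormal systems, by comparing it with $\|Z\|^2$, where $Z$ is the centered Gaussian vector with the covariance of $\sqrt N(\hat f_{n,N}-f_n)$. Take $D=[-1,1]$, $f$ continuous and $n=N^\alpha$ with $\alpha<1/4$. His theorem shows that $T/\sqrt n$, once centered, is asymptotically normal with variance

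$$\sigma^2=\frac2\pi\int_{-1}^1\frac{f^2(x)}{\sqrt{1-x^2}}\,dx.\tag{1.1}$$

This integral is finite for some unbounded densities and infinite for some square integrable ones. We therefore ask how many terms may be used if the Gaussian comparison is to hold for *every* $f\in L^2(D)$. We also ask what replaces the normal law when there are more terms, or when (1.1) diverges.

Section 3 answers the first question for all convex bodies. The exact condition is

$$\int_DK(x)^3\,dx=O(nN^2).$$

It depends on the shape of $D$: a square allows $N^{2/3}$ terms and a disc allows $N^{4/5}$. Section 4 answers the second question for a density on an interval with a pole at one endpoint. Section 5 shows that a new term enters the local power of the associated test when $n$ reaches $N^{2/3}$.

Later central limit theorems for such statistics, notably those of Hall [7] and of Robins, Li, Tchetgen Tchetgen and van der Vaart [13], use degenerate U-statistics and are applied to bounded densities. The Gaussian comparison itself has been sharpened by Fang and Koike [6] and by Naumov, Samsonov, Spokoiny and Ulyanov [10]. The latter bound its error by a fourth moment ratio $\beta$ times a spectral factor. Lemma 2.4 below is a qualitative form of these results and is not new. What we add is a bound on $\beta$ valid for all densities, the converse, the dependence on $D$, and the limit laws of Section 4. Several of those laws occur where the Gaussian comparison fails.

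The letters $c,C$ denote positive constants that depend only on $D$, and in Section 4 also on $f$. We write $u\asymp v$ for $cv\le u\le Cv$, and $\Rightarrow$ for convergence in law.

## 2. THE KERNEL AND THE ASSOCIATED GAUSSIAN VARIABLES

A translation and a dilation multiply $T$ by a constant, so we may suppose that $D$ contains the unit ball. For a unit vector $\xi$ put $h(\xi)=\max_{z\in D}\xi\cdot z$ and $\ell_\xi(x)=h(\xi)-\xi\cdot x$. Then $1\le h\le C$ and

$$\ell_\xi((1-s)x+v)=(1-s)\ell_\xi(x)+s\,h(\xi)-\xi\cdot v.\tag{2.1}$$

For $\eta\ge0$ and $x\in D$ (with $x$ interior if $\eta=0$), define

$$W_\eta(x)=\max_{|\xi_1|=\dots=|\xi_p|=1}\ |\det(\xi_1,\ldots,\xi_p)|\prod_{i=1}^p(\ell_{\xi_i}(x)+\eta)^{-1/2}.$$

This function is continuous and decreases in $\eta$, while $\eta^{p/2}W_\eta$ is nondecreasing in $\eta$ and at most $1$. Completing the normal of the nearest supporting hyperplane to an orthonormal basis gives

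$$W_\eta(x)\ge c\,(\operatorname{dist}(x,\partial D)+\eta)^{-1/2}\qquad(\eta\le1).\tag{2.2}$$

Let $\xi_1,\ldots,\xi_p$ attain the maximum, and put $y_i=\xi_i/\sqrt{\ell_{\xi_i}(x)+\eta}$. By Cramer's rule, every vector $\xi/\sqrt{\ell_\xi(x)+\eta}$ is a combination of the $y_i$ with coefficients in $[-1,1]$. The linear map $L=L_{x,\eta}$ defined by $y_i\cdot Lz=z_i/p$ therefore satisfies

$$|\det L|=\frac{p^{-p}}{W_\eta(x)},\qquad |\xi\cdot Lz|\le|z|\sqrt{\ell_\xi(x)+\eta}\quad\text{for all unit }\xi\text{ and all }z.\tag{2.3}$$

From now on $\varepsilon=k^{-2}$ and $k\ge2p$.

The first lemma belongs to the theory of Christoffel functions. The comparison with parallelepipeds comes from Ditzian and Prymak [4], and planar bodies were treated by Prymak [12]. The quantities $\sqrt{\ell_\xi}$ are those of Dai and Prymak [3], who follow Dubiner. We give a direct proof of the form we need.

**LEMMA 2.1.** — *For $x\in D$ one has $K(x)\asymp nW_\varepsilon(x)$. In particular $K_{2k}(x)\le CK_k(x)$.*

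*Proof.* — Recall that $K(x)=\max q(x)^2/\int_Dq^2$, over polynomials $q\ne0$ of degree at most $k$. On $[-1,1]$ it is classical [9] that $K_m(x)\asymp m(1-x^2+m^{-2})^{-1/2}$.

Let $d$ be the diameter of $D$ and let $\xi_1,\ldots,\xi_p$ attain $W_\varepsilon(x)$. Then $D$ lies in the parallelepiped $\{0\le\ell_{\xi_i}\le d,\ i\le p\}$. Take $q=\prod_i q_i\circ\ell_{\xi_i}$, where $q_i$ is the extremal polynomial of degree $[k/p]$ for the point $\ell_{\xi_i}(x)$ of $[0,d]$. This gives $K(x)\ge ck^pW_\varepsilon(x)$.

For the upper bound, let $I$ be a cube centered at $0$ and inscribed in $\{|z|\le1/2\}$. Put

$$\psi(z)=(1-|z|^2)x+L_{x,\varepsilon}z,\qquad z\in I.$$

By (2.1) and (2.3),

$$\ell_\xi(\psi(z))\ge\tfrac34\ell_\xi(x)+|z|^2-|z|\sqrt{\ell_\xi(x)+\varepsilon}\ge-\varepsilon/4,$$

so $\psi(I)\subset(1+\varepsilon)D$. The equation $\psi(z)=y$ determines $z$ from $|z|^2$, which solves a nontrivial equation of degree at most two. Hence $\psi$ is at most two-to-one. Its Jacobian $J$ is a polynomial of degree at most $p$, with $J(0)=\det L$.

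A polynomial $H$ of degree $O(k)$ satisfies $|H(0)|\le Ck^p\int_I|H|$. In one variable this is Nikolskii's inequality for the trigonometric polynomial $H(\cos\theta)\sin\theta$, and one then iterates over the variables. Taking $H=(q\circ\psi)^2J$ we obtain

$$q(x)^2\le Ck^pW_\varepsilon(x)\int_{(1+\varepsilon)D}q^2 .$$

Finally, the inequalities of Chebyshev and Nikolskii give $\max_{[0,1+\varepsilon]}|H|\le Ck^2\int_0^1|H|$ for univariate $H$ of degree $O(k)$. Apply this to $H(s)=q(sz)^2s^{p-1}$ for $z\in\partial D$, and integrate along rays. The result is $\int_{(1+\varepsilon)D}q^2\le C\int_Dq^2$. ∎

In particular $\max K\le Cn^2$, so Lebesgue measure on $D$ has the Bernstein–Markov property. By the theorem of Berman, Boucksom and Witt Nyström [1], the probability measures $n^{-1}K(x)\,dx$ then converge weakly to the pluripotential equilibrium measure $\omega$ of $D$. For $[-1,1]$, $\omega$ is the arcsine law.

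Lemma 2.1 and monotone convergence show that $W_0$ is integrable. They also show that $\omega$ has a density $w$ with

$$w\asymp W_0\ge c,\qquad K\le Cnw .\tag{2.4}$$

By (2.4) and approximation, $n^{-1}\int gK\to\int g\,d\omega$ for every $g\in L^1(\omega)$. The analogue of (1.1) is

$$\sigma^2(f)=2\int_Df^2\,d\omega\in(0,\infty].$$

Let $A(g)=(\int\phi_i\phi_jg)_{i,j\le n}$ be the Toeplitz matrix of $g$. Write $\|\cdot\|_2$ and $\|\cdot\|_{op}$ for the Hilbert–Schmidt and operator norms. We have $\operatorname{tr}A(g)A(g')=\iint K(x,y)^2g(x)g'(y)\,dx\,dy$. The triangle inequality and Bessel's inequality give

$$\|A(g)\|_2\le\int|g|K,\qquad \|A(g)\|_2^2\le\int g^2K\le Cn\int g^2d\omega.\tag{2.5}$$

The next lemma extends the familiar limit of Szegő type to unbounded symbols.

**LEMMA 2.2.** — *For every density $f$, $\ 2n^{-1}\|A(f)\|_2^2\to\sigma^2(f)$. If $\sigma^2(f)<\infty$, then $\|A(f)\|_{op}=o(\sqrt n)$.*

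*Proof.* — If $g$ is a polynomial of degree $q\le k$, multiplication by $g$ sends polynomials of degree at most $k-q$ to polynomials of degree at most $k$. Therefore

$$\int g^2K_{k-q}\le\|A(g)\|_2^2\le\int g^2K_k.\tag{2.6}$$

It follows that $n^{-1}\|A(g)\|_2^2\to\int g^2d\omega$ for polynomials, and by (2.5) for all $g\in L^2(\omega)$. If $\sigma^2(f)=\infty$, use $\|A(f)\|_2\ge\|A(\min(f,j))\|_2$ and let $j\to\infty$. The last assertion follows from (2.5) and $\|A(f)\|_{op}\le j+\|A(f1_{f>j})\|_2$. ∎

The following inequality takes the place of boundedness of $f$.

**LEMMA 2.3.** — *For every integrable $g\ge0$,*

$$\int K^2g\le C\,\|A(g)\|_2\Big(\int K^3\Big)^{1/2}.$$

*Proof.* — The polynomial $K(x,\cdot)^2$ has degree at most $2k$, and $K(x,y)^2\le K(x)K(y)$. By Lemma 2.1,

$$K(x)^4\le K_{2k}(x)\int K(x,y)^4dy\le CK(x)^2\int K(x,y)^2K(y)\,dy .$$

Divide by $K(x)^2$ and integrate against $g$. This gives $\int K^2g\le C\operatorname{tr}A(g)A(K)\le C\|A(g)\|_2\|A(K)\|_2$. By (2.5), $\|A(K)\|_2^2\le\int K^3$. ∎

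Put $Y_i=K(\cdot,X_i)-f_n$, so that $T=\|N^{-1/2}\sum Y_i\|^2$. The covariance of $Y_i$, and of $Z$, is $\Sigma=A(f)-f_n\otimes f_n$. It differs from $A(f)$ by at most $\|f\|^2$ in trace norm. As in [8], let $\Delta_n=n^{-1}\operatorname{tr}A(f)$. Since $E|f_n(X_1)|\le\|f\|^2$,

$$T-n\Delta_n=U+V+O_P(1),\tag{2.7}$$

where

$$U=\frac1N\sum_{i\ne j}\langle Y_i,Y_j\rangle,\qquad V=\frac1N\sum_i\big(K(X_i)-EK(X_i)\big).$$

For a symmetric kernel $H$, let $U(H)=N^{-1}\sum_{i\ne j}\bar H(X_i,X_j)$, where $\bar H$ is $H$ centered in each variable. Then $U=U(K)$, and by orthogonality

$$EU(H)^2\le2EH(X_1,X_2)^2,\qquad EU^2\le2\|A(f)\|_2^2.\tag{2.8}$$

The next proof is Lindeberg's replacement argument, in the form used by Rotar' [15].

**LEMMA 2.4.** — *For each $N$, let $Y_1,\ldots,Y_N$ be any independent identically distributed centered Euclidean vectors, with covariance $\Sigma\neq0$. Define $T,U,Z$ from them as above. Put $b=\|\Sigma\|_2$ and suppose that*

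$$\beta=\frac{E\|Y_1\|^4}{Nb^2}\to0.$$

*Then $T-\operatorname{tr}\Sigma=U+o_P(b)$ and $\sup_t|P(T\le t)-P(\|Z\|^2\le t)|\to0$. If also $\|\Sigma\|_{op}=o(b)$, then $U/b\Rightarrow N(0,2)$.*

*Proof.* — The variance of $N^{-1}\sum\|Y_i\|^2$ is at most $\beta b^2$, which proves the first assertion. It holds for Gaussian summands too, because $E\|Z\|^4\le3E\|Y_1\|^4$.

In $U$, replace the $Y_i$ one at a time by independent copies of $Z$. The part that involves the $i$-th vector is $\zeta=2N^{-1}\langle Y_i,\sum_{j\ne i}Y_j\rangle$. Its first two moments, given the other vectors, are unchanged by the replacement. Both before and after it, conditioning on the $i$-th vector gives

$$E\zeta^2\le\frac{4b^2}N,\qquad E\zeta^4\le\frac C{N^4}\Big(N(E\|Y_1\|^4)^2+N^2b^2E\|Y_1\|^4\Big)=\frac{Cb^4(\beta^2+\beta)}N .$$

Since $E|\zeta|^3\le(E\zeta^2E\zeta^4)^{1/2}$, the characteristic function of $U/b$ changes in total by at most $C|t|^3(\beta+\beta^2)^{1/2}$.

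Pass to a subsequence along which the ordered eigenvalues of $\Sigma/b$ converge to limits $l_j$. Along it,

$$\frac{\|Z\|^2-\operatorname{tr}\Sigma}{b}\Rightarrow\sum_{j\ge1}l_j(G_j^2-1)+\Big(2-2\sum l_j^2\Big)^{1/2}G_0,$$

with independent standard normal $G_j$. This law is continuous, so both distribution functions converge uniformly to it. It is $N(0,2)$ when all $l_j$ vanish. ∎

## 3. MAIN THEOREM

**THEOREM 3.1.** — *Let $D\subset\mathbb R^p$ be a convex body and let $k(N)\to\infty$. The following are equivalent.*

*(a) $\int_DK(x)^3dx=O(nN^2)$.*

*(b) For every density $f\in L^2(D)$, $\ \sup_t|P(T\le t)-P(\|Z\|^2\le t)|\to0$.*

*(c) For every density with $\sigma^2(f)<\infty$,*

$$\frac N{\sqrt n}\|\hat f_{n,N}-f_n\|^2-\sqrt n\,\Delta_n\Rightarrow N(0,\sigma^2(f)).$$

*(d) For every density with $\sigma^2(f)<\infty$, there are constants $c_N$ such that $(T-c_N)/\sqrt n$ is tight.*

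*Proof.* — **(a) implies (b).** By (2.2) and Lemma 2.1,

$$\int K^3\ge cn^3k,\tag{3.1}$$

so (a) forces $n=o(N)$. We have $E\|Y_1\|^4\le16\int K^2f$ and $b\sim\|A(f)\|_2$.

If $\sigma^2(f)=\infty$, Lemmas 2.3 and 2.2 give $\beta=O(\sqrt n/\|A(f)\|_2)\to0$.

For the finite case, let $0\le g\in L^2(\omega)$ and let $D'$ be a compact subset of the interior of $D$. On $D'$ we have $K=O(n)$, so $\int_{D'}K^2g=O(n^2)=o(nN)$. By Lemma 2.3 and (2.5),

$$\int_{D\setminus D'}K^2g\le C\Big(n\int K^3\Big)^{1/2}\Big(\int_{D\setminus D'}g^2d\omega\Big)^{1/2}.$$

Using (a) and letting $D'$ increase, we get

$$\int K^2g=o(nN).\tag{3.2}$$

With $g=f$ this gives $\beta\to0$ again. Lemma 2.4 now yields (b).

**(b) implies (c), and (c) implies (d).** By (2.4), finite variance implies $f\in L^2(D)$. Lemma 2.2 and Lindeberg's theorem give $(\|Z\|^2-n\Delta_n)/\sqrt n\Rightarrow N(0,\sigma^2(f))$. Thus (b) gives (c), and (d) follows at once.

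**(d) implies (a).** Put $\Lambda=N/\sqrt n$, and let $f$ have finite variance. By (2.7) and (2.8), $V/\sqrt n$ is tight up to translation. Take an independent copy $(X_i')$ of the sample. The sums over $i\le N$ of the symmetric variables

$$\zeta_i=\frac{K(X_i)-K(X_i')}{n\Lambda}$$

are then tight. Hence $(E\cos t\zeta_1)^N\ge1/2$ on a fixed interval around $0$, and so $NE(1-\cos t\zeta_1)\le\log2$ there. Averaging in $t$ gives

$$NE\min(1,\zeta_1^2)=O(1).$$

Apply this with $f$ proportional to $1+g$, where $0\le g\in L^2(\omega)$. Since $\int K=n$, we have $K\le2n/|D|$ on at least half of $D$. Restrict $X_1'$ to that half and use Lemma 2.1. For a constant $C_0$ depending only on $D$, we obtain

$$N\int_{\{W_\varepsilon\ge C_0\}}\min(1,W_\varepsilon/\Lambda)^2g\,dx=O(1).$$

The left sides are linear functionals of $g$, and they are pointwise bounded on $L^2(\omega)$. By the Banach–Steinhaus theorem and (2.4),

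$$\Gamma_N:=N^2\int_{\{W_\varepsilon\ge C_0\}}\min(1,W_\varepsilon/\Lambda)^4\,\frac{dx}{W_0}=O(1).\tag{3.3}$$

We use (3.3) on three different sets.

First, by (2.2) there is a compact set of positive measure, interior to $D$, on which $W_\varepsilon\ge C_0$ for all large $k$. Hence $\Gamma_N\ge c\min(N^2,n^2/N^2)$. It follows that $n=O(N)$ and $\Lambda\to\infty$.

Second, suppose that $W_\varepsilon(x)>\Lambda$ at some $x\in D$. For large $N$ there is $\eta\in(\varepsilon,1/2)$ with $W_\eta(x)=\Lambda$. Consider

$$Q=\{(1-\eta)x+\tfrac14\sqrt\eta\,L_{x,\eta}z:\ |z|\le1\}.$$

By (2.1) and (2.3), $\ell_\xi(y)\asymp\ell_\xi(x)+\eta$ for all $y\in Q$ and all $\xi$. Thus $Q\subset D$, and $W_0\asymp W_\varepsilon\asymp\Lambda$ on $Q$. Also $|Q|\asymp\eta^{p/2}/\Lambda$. Therefore

$$\Gamma_N\ge cN^2\eta^{p/2}\Lambda^{-2}=cn\eta^{p/2}\ge c(\eta/\varepsilon)^{p/2}\ge cW_\varepsilon(x)/\Lambda .$$

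We conclude that $\max W_\varepsilon=O(\Lambda)$. So (3.3) remains true with $W_\varepsilon/\Lambda$ in place of the minimum.

Third, for $y=(1-\varepsilon)x$ with $x\in D$, (2.1) gives $W_0(y)\asymp W_\varepsilon(y)\asymp W_\varepsilon(x)$. Restricting the integral to $(1-\varepsilon)D$, we find that

$$\frac{n^2}{N^2}\Big(\int_DW_\varepsilon^3-C\Big)$$

is bounded above. Since $n=O(N)$, Lemma 2.1 turns this into (a). ∎

It remains to evaluate condition (a). Call a point of $D$ a *vertex* if it lies on $p$ supporting hyperplanes with linearly independent normals.

**THEOREM 3.2.** — *For every convex body,*

$$c\,n^{3+1/p}\le\int_DK^3\le C\,n^4 .$$

*The integral is of order $n^4$ if $D$ has a vertex, and it is $o(n^4)$ otherwise. It is of order $n^{3+1/p}$ if $\partial D$ is $C^2$.*

*Consequently, for the assertions of Theorem 3.1:*

- *the condition $n=O(N^{2/3})$ is always sufficient, and it is necessary exactly when $D$ has a vertex;*
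- *the condition $n=O(N^{2p/(2p+1)})$ is always necessary, and it is sufficient when $\partial D$ is $C^2$.*

*Proof.* — The lower bound is (3.1). For the rest we estimate $\int W_\varepsilon^3$, recalling that $\varepsilon^{-p/2}\asymp n$.

We use the universal barrier of Nesterov and Nemirovskii [11, Chapter 2]. There is a constant $\vartheta=\vartheta(p)$ such that every bounded open convex set $\Omega\subset\mathbb R^p$ carries a smooth convex function $F$ with the following properties at each $x\in\Omega$:

- $x+v\in\Omega$ whenever $v\cdot\nabla^2F(x)v<1$;
- $\nabla F(x)\cdot(y-x)\le\vartheta$ for all $y\in\Omega$.

Let $F_\eta$ be this function for the open $\eta$-neighbourhood of $D$. For $x\in D$ and every unit $\xi$, the two properties give

$$\nabla^2F_\eta(x)\ge\frac{\xi\otimes\xi}{(\ell_\xi(x)+\eta)^2},\qquad|\nabla F_\eta(x)|\le\frac\vartheta\eta .$$

Fix $s\in[2,3]$. Put $F=\sum_\eta\eta^{2-s/2}F_\eta$, where $\eta$ runs over the numbers $2^j\varepsilon$, $j\ge0$, that do not exceed $4\operatorname{diam}D$. Keeping one term with $\eta\asymp\ell_\xi(x)+\varepsilon$ shows that

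$$\nabla^2F(x)\ge c\,(\ell_\xi(x)+\varepsilon)^{-s/2}\,\xi\otimes\xi .$$

Average this over vectors $\xi_1,\ldots,\xi_p$ attaining $W_\varepsilon(x)$, and take determinants. Since $|\det(\xi_i)|\le1$ and $s\ge2$, we get $\det\nabla^2F\ge cW_\varepsilon^s$. The map $\nabla F$ is injective, so

$$\int_DW_\varepsilon^s\le C\,|\nabla F(D)|\le C\Big(\sum_\eta\eta^{1-s/2}\Big)^p.\tag{3.4}$$

With $s=5/2$ this yields

$$\int W_\varepsilon^3\le C\varepsilon^{-p/2}\big(\varepsilon^{p/2}\max W_\varepsilon\big)^{1/2}\le C\varepsilon^{-p/2},$$

which is the upper bound.

If $\varepsilon^{p/2}\max W_\varepsilon$ does not tend to $0$, there are points $x$ and vectors $\xi_i$ with $|\det(\xi_i)|\ge c$ and $\ell_{\xi_i}(x)\le C\varepsilon$. A limit point of these $x$ is a vertex. So a body without a vertex has $\int K^3=o(n^4)$. Conversely, if $v$ is a vertex, then $W_\varepsilon\ge c\varepsilon^{-p/2}$ on $v+\varepsilon(D-v)$, a set of volume $\varepsilon^p|D|$. Hence $\int W_\varepsilon^3\ge c\varepsilon^{-p/2}$.

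Finally let $\partial D$ be $C^2$. Each boundary point then lies on a ball contained in $D$, of a fixed radius $r$. Let $x$ be at distance $\delta\le r/2$ from $\partial D$, and let $e$ be the outer normal at the nearest boundary point. Comparison with the ball gives

$$\ell_\xi(x)\ge\delta+\tfrac r4|\xi-e|^2 .$$

By multilinearity, $|\det(\xi_i)|\le C\sum_i\prod_{j\ne i}|\xi_j-e|$. Hence $W_\varepsilon(x)\le C(\delta+\varepsilon)^{-1/2}$, a bound that is trivial for $\delta>r/2$. Integration gives $\int W_\varepsilon^3\le C\varepsilon^{-1/2}=Ck$. ∎

**Remark.** — These thresholds are caused by unbounded densities. Taking $s=2$ in (3.4) gives $\int K^2\le Cn^2\log^pn$. For bounded $f$, Lemma 2.4 therefore gives the limit in (c) on any convex body as soon as $n\log^pn=o(N)$.

## 4. EXAMPLES AND APPLICATIONS

**a) Products.** Let $D\subset\mathbb R^p$ be a product of $j$ balls, an interval counting as a ball. Its function $K_k(x)$ lies between the products of those of the factors at degrees $[k/j]$ and $k$. By Theorem 3.2, $\int K^3\asymp n^3k^j$. The exact range in Theorem 3.1 is therefore

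$$n=O(N^{2p/(2p+j)}).$$

In $\mathbb R^3$ the exponent is $6/7$ for a ball, $3/4$ for a cylinder and $2/3$ for a cube.

**b) Legendre polynomials and a pole.** Let $D=[-1,1]$. Suppose that $f$ is bounded on $[-1,1-\delta]$ for each $\delta>0$, and that

$$f(x)\sim\kappa(1-x^2)^{-\gamma}\quad(x\to1),\qquad\kappa>0,\quad0<\gamma<\tfrac12.\tag{4.1}$$

These are all the orders of pole compatible with $f\in L^2$. The variance (1.1) is finite exactly when $\gamma<1/4$. Put $a=2-2\gamma\in(1,2)$ and

$$\tau_N=\kappa Nn^{-a},\qquad s_N=\frac{n(\kappa N)^{1/a}}{\pi N}=\frac{\kappa n^{2\gamma}}\pi\,\tau_N^{1/a-1},\tag{4.2}$$

$$b_n=\begin{cases}\sigma(f)\sqrt n,&\gamma<1/4,\\ \kappa\sqrt{(2/\pi)\,n\log n},&\gamma=1/4,\\ \kappa n^{2\gamma},&\gamma>1/4.\end{cases}$$

The expected number of observations within $n^{-2}$ of the pole is of order $\tau_N$.

Let $m(du)=u^{a-1}du$ on $(0,\infty)$. Let $S$ be the centered $a$-stable variable with

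$$\log Ee^{itS}=\int(e^{it/u}-1-it/u)\,m(du).$$

We also need the Bessel kernel

$$B(u,v)=\int_0^1J_0(su)J_0(sv)\,s\,ds .$$

For $\gamma>1/4$, the proof below shows that $B\in L^2(m\otimes m)$ and that $B_0(u)=B(u,u)$ is in $L^2(m)$. Let $\lambda_j\ge0$ be the eigenvalues of $B$ on $L^2(m)$, and define

$$R=\sum_j\lambda_j(G_j^2-1),\qquad R_\tau=\frac{I_2(B)+I_1(B_0)}\tau .$$

Here $I_1,I_2$ are the compensated single and double integrals for a Poisson process of intensity $\tau m$.

The variable $R$ has positive third cumulant, so it is not normal. By the Hankel transform, the nonzero $\lambda_j$ are the eigenvalues of the planar Riesz potential $(-\Delta)^{-\gamma}$ on radial functions in the unit disc. Rosenblatt's law [14], which arises under long-range dependence, is the corresponding sum for a Riesz potential on an interval. The use of Poisson and Wiener integrals for symmetric statistics goes back to Dynkin and Mandelbaum [5].

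**THEOREM 4.1.** — *Let $f$ be as in (4.1), bounded away from the point $1$, and let $n\to\infty$. Suppose that $s_N/b_n\to l\in[0,\infty]$.*

*(i) If $l=\infty$, then $(T-n\Delta_n)/s_N\Rightarrow S$.*

*(ii) If $\gamma\le1/4$ and $l<\infty$, then $(T-n\Delta_n)/b_n\Rightarrow G+lS$, where $G$ is standard normal and independent of $S$.*

*(iii) If $\gamma>1/4$ and $l=0$, that is $\tau_N\to\infty$, then $(T-n\Delta_n)/b_n\Rightarrow R$.*

*(iv) If $\gamma>1/4$ and $0<l<\infty$, that is $\tau_N\to\tau\in(0,\infty)$, then $(T-n\Delta_n)/b_n\Rightarrow R_\tau$.*

Every sequence $n(N)$ is covered, after passing to subsequences. The regimes are as follows.

| Order of the pole | Critical order of $n$ | Below it | At it | Above it |
|---|---|---|---|---|
| $0<\gamma<1/4$ | $N^{(1-2\gamma)/(1-\gamma)}$ | normal | $G+lS$ | stable |
| $\gamma=1/4$ | $N^{2/3}\log N$ | normal | $G+lS$ | stable |
| $1/4<\gamma<1/2$ | $N^{1/(2-2\gamma)}$ | $R$ | $R_\tau$ | stable |

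*Proof.* — **Preliminary estimates.** Write $x=\cos\theta$ and $X_i=\cos\Theta_i$. The density $g$ of $\Theta_i$ satisfies $g(\theta)\sim\kappa\theta^{a-1}$ at $0$, and $g(\theta)\le C\theta^{a-2}\sin\theta$ on $(0,\pi)$.

We use three classical consequences of the asymptotics of Legendre polynomials [16, Theorems 7.3.3, 8.21.13 and 8.1.1]:

$$K(\cos\theta)\le C\min\Big(n^2,\frac n{\sin\theta}\Big),\qquad K(\cos\theta)\sim\frac n{\pi\sin\theta}\ \text{ as } n\sin\theta\to\infty,\tag{4.3}$$

$$B_n(u,v):=n^{-2}K\big(\cos\tfrac un,\cos\tfrac vn\big)\to B(u,v)\quad\text{uniformly on bounded sets.}\tag{4.4}$$

In particular $B_0(u)\le C/(1+u)$, so $B_0\in L^2(m)$. From (2.5) and (4.3), for $0<s<t\le\pi$,

$$\|A(f1_{\theta\le1/n})\|_2\le Cn^{2\gamma},\qquad\|A(f1_{s<\theta<t})\|_2^2\le Cn\int_s^t\theta^{-4\gamma}d\theta,\tag{4.5}$$

$$\int K^2f\le Cn^{4-a},\qquad\int_{\theta>s}K^2f\le Cn^2(s^{a-2}+\log n).\tag{4.6}$$

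Thus $\|A(f)\|_2\le Cb_n$. Since $f\le Cn^{2\gamma}$ for $\theta>1/n$, also $\|A(f)\|_{op}\le Cn^{2\gamma}$.

For $\gamma\le1/4$ we claim that

$$2\|A(f)\|_2^2\sim b_n^2,\qquad\|A(f)\|_{op}=o(b_n).\tag{4.7}$$

In view of Lemma 2.2, only the first relation at $\gamma=1/4$ needs proof. Let $F=\kappa\min(\theta^{-1/2},n^{1/2})$. Using (2.5) separately on $\theta\le1/n$ and $\theta>1/n$ gives $\|A(f-F)\|_2=o(b_n)$.

As an even periodic function of $\theta$, $F$ has a derivative of $L^2$ norm $O(n)$. Fix $\delta\in(0,1)$. The Fourier sum of $F$ of order $[\delta n]$ is a polynomial in $x$, at distance $O(1/\delta)$ from $F$ in $L^2(d\theta)=L^2(\pi\omega)$. By (4.3), $\int F^2K_j\sim\kappa^2(j/\pi)\log n$ when $j\asymp n$. Apply (2.6) to the Fourier sum, bound the error by (2.5), and let $\delta\to0$. This proves (4.7).

**Proof of (i).** We first show that

$$\tau_N\to0\quad\text{implies}\quad V/s_N\Rightarrow S.\tag{4.8}$$

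Put $\zeta=K(X_1)/(Ns_N)$. On $\theta\le\pi/2$ substitute $u=(\kappa N)^{1/a}\theta$. The measure $Ng(\theta)d\theta$ then has a uniformly bounded density with respect to $m$, and this density tends to $1$. For fixed $u$ we have $n\theta=u\tau_N^{-1/a}\to\infty$. So (4.3) gives $\zeta\to1/u$ and $\zeta\le C/u$.

On $\theta>\pi/2$, make the same substitution with $\pi-\theta$. The bounds persist, and the density now tends to $0$. Since $\min(u^{-1},u^{-2})\in L^1(m)$, dominated convergence gives

$$NE(e^{it\zeta}-1-it\zeta)\to\log Ee^{itS}.$$

Moreover $N(E\zeta)^2\le CN^{1-2/a}\to0$. This proves (4.8).

If $l=\infty$, then $\tau_N\to0$ by (4.2), and $U=O_P(b_n)=o_P(s_N)$. So (i) follows from (2.7).

**Proof of (ii).** Passing to subsequences, we may suppose that $\tau_N$ is bounded away from $0$ or tends to $0$.

In the first case $l=0$, by (4.2). By (4.6), $\beta\le Cn^{4\gamma}/(\tau_Nb_n^2)\to0$. Lemma 2.4 and (4.7) give the result.

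Suppose now that $\tau_N\to0$. Since $l<\infty$, we have $n=O(N)$. If $\gamma=1/4$, we have more precisely $N^{2/3}\le n=O(N^{2/3}\log N)$ for large $N$. Let $\mathcal E=\{\theta<N^{-1/a}\log N\}$. From (4.5) and (4.6),

$$\|A(f1_{\mathcal E})\|_2=o(b_n),\qquad\frac1N\int_{\mathcal E^c}K^2f=o(s_N^2).\tag{4.9}$$

Let $f'$ be $f$ conditioned on $\mathcal E^c$. Construct the sample by drawing $X_1',\ldots,X_N'$ from $f'$, and then replacing each point independently, with probability $P(\mathcal E)$, by a draw from $f$ conditioned on $\mathcal E$. Let $U'$ be the statistic $U$ of the sample $(X_i')$.

By (4.7), (4.9) and Lemma 2.4, $U'/b_n\Rightarrow G$. Apply (2.8) to the pairs $(X_i,X_i')$ and the kernel $K(X_1,X_2)-K(X_1',X_2')$. This kernel vanishes unless a replacement occurs, so

$$E(U-U')^2\le C\|A(f1_{\mathcal E})\|_2\|A(f)\|_2+CP(\mathcal E)\|A(f')\|_2^2=o(b_n^2).$$

By (4.9), $V$ differs by $o_P(s_N)$ from the centered version of $N^{-1}\sum_i(K1_{\mathcal E})(X_i)$. The latter depends only on the replacements, so it is independent of $U'$. Now (4.8) and (2.7) give (ii).

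**Proof of (iii).** Put $q_n(u)=\kappa^{-1}n^{a-1}g(u/n)$ for $u<\pi n$, and $q_n=0$ elsewhere. Then $q_n(u)\to u^{a-1}$ and $q_n(u)\le Cu^{a-1}$. The nonzero eigenvalues of $A(f)/b_n$ are those of the kernel

$$B_n(u,v)\sqrt{q_n(u)q_n(v)}\quad\text{on }L^2(0,\infty).$$

By (4.4), this kernel converges in $L^2([0,M]^2)$ for every $M$. By (4.5), the integral of its square outside $[0,M]^2$ is at most

$$2b_n^{-2}\|A(f1_{\theta>M/n})\|_2\|A(f)\|_2\le CM^{1/2-2\gamma}.\tag{4.10}$$

Hence $B\in L^2(m\otimes m)$, and the kernels converge in Hilbert–Schmidt norm. By the Hoffman–Wielandt inequality, the ordered eigenvalues of $A(f)/b_n$, and so those of $\Sigma/b_n$, converge in $\ell^2$ to $(\lambda_j)$. Thus $(\|Z\|^2-n\Delta_n)/b_n\Rightarrow R$. Finally (4.6) gives $\beta\le C/\tau_N\to0$, and Lemma 2.4 applies.

**Proof of (iv).** Let $U_M,V_M$ be obtained from $U,V$ by setting the kernel equal to zero when an argument has $\theta>M/n$. By (2.8), (4.10) and (4.6),

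$$\limsup_{N\to\infty}\ b_n^{-2}E\big[(U-U_M)^2+(V-V_M)^2\big]\le C\big(M^{1/2-2\gamma}+\tau^{-1}M^{a-2}\big).\tag{4.11}$$

Let $\Pi_N$ be the point process of the $n\Theta_i$ that fall in $[0,M]$. Its mean measure is $m_N=\tau_Nq_n\,du$, and it converges in law to the Poisson process of intensity $\tau m$ on $[0,M]$. Directly from the definitions,

$$\frac{\tau_NV_M}{b_n}=\int B_n(u,u)\,d(\Pi_N-m_N),$$

$$\frac{\tau_NU_M}{b_n}=\iint_{u\ne v}B_n\,d\Pi_N\,d\Pi_N-\Big(1-\frac1N\Big)\Big(2\iint B_n\,d\Pi_N\,dm_N-\iint B_n\,dm_N\,dm_N\Big).$$

By (4.4), these converge jointly in law to $I_1(B_01_{[0,M]})$ and $I_2(B1_{[0,M]^2})$. As $M\to\infty$, the latter converge in $L^2$ to $I_1(B_0)$ and $I_2(B)$. Together with (4.11) and (2.7), this proves (iv). ∎

**c) The optimal number of terms.** Let $f$ be the beta density proportional to $(1-x)^{-\gamma}$, with $1/4<\gamma<1/2$. For the Legendre polynomials $P_j$,

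$$\int_{-1}^1(1-x)^{-\gamma}P_j(x)\,dx=2^{1-\gamma}\frac{\Gamma(1-\gamma)\,\Gamma(j+\gamma)}{\Gamma(\gamma)\,\Gamma(j+2-\gamma)} .$$

The mean integrated squared error is therefore of order $n/N+n^{4\gamma-2}$, and it is smallest for $n\asymp N^{1/(3-4\gamma)}$. Since $3-4\gamma>a$, this choice falls under (iii). So the integrated squared error of the optimally tuned estimate has the non-normal limit $R$.

## 5. BEHAVIOUR UNDER LOCAL ALTERNATIVES

We return to a general convex body. The hypothesis $f=f^0$ is rejected for large values of $T^0=N\|\hat f_{n,N}-f_n^0\|^2$. Consider alternative densities

$$f^N=f^0+\delta_N\Phi,\qquad\delta_N=n^{1/4}N^{-1/2}.$$

Under the hypotheses of [8, Theorem 5.1], such alternatives shift the limit law by $\|\Phi\|^2$. When $n$ is of order $N^{2/3}$ there is a second term.

**THEOREM 5.1.** — *Let $f^0,\Phi\in L^2(\omega)$, with $f^0$ and the $f^N$ probability densities, and suppose that $n^{3/4}N^{-1/2}\to\rho\in[0,\infty)$. Then, under $f^N$,*

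$$\frac{T^0-\operatorname{tr}A(f^0)}{\sqrt n}\Rightarrow N\Big(\|\Phi\|^2+\rho\int\Phi\,d\omega,\ \sigma^2(f^0)\Big).$$

*Proof.* — Condition (a) holds by Theorem 3.2. Applying (3.2) to $f^0+|\Phi|$ gives $\int K^2f^N=o(nN)$. By (2.5), $\|A(f^N)-A(f^0)\|_2=o(\sqrt n)$. Lemmas 2.2 and 2.4 then show that $T=N\|\hat f_{n,N}-f_n^N\|^2$ satisfies

$$\frac{T-\operatorname{tr}A(f^N)}{\sqrt n}\Rightarrow N(0,\sigma^2(f^0)).$$

With $\Phi_n$ the projection of $\Phi$,

$$T^0=T+2N\delta_N\langle\hat f_{n,N}-f_n^N,\Phi_n\rangle+\sqrt n\,\|\Phi_n\|^2 .$$

The middle term is centered, and its variance is at most $4\sqrt n\,\|A(f^N)\|_{op}\|\Phi\|^2=o(n)$. Finally,

$$\frac{\operatorname{tr}A(f^N)-\operatorname{tr}A(f^0)}{\sqrt n}=\frac{n^{3/4}}{N^{1/2}}\cdot\frac1n\int\Phi K\to\rho\int\Phi\,d\omega .\qquad∎$$

Suppose that $\rho>0$ and that $f^0$ is bounded away from zero. The density $w$ is not constant, by (2.2) and (2.4). So there is a bounded $\Phi$ with $\int\Phi\,dx=0$ and $\int\Phi\,d\omega<0$. For a small positive multiple of it the shift is negative, and the limiting power of the test is below its level.
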